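\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}[cor]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\qed}{${}$\hfill \rule{2mm}{2mm}}

\begin{document}
\title{A short proof for the acceleration procedure\\ of Baes and B\"urgisser}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the inequality behind the adaptive first-order method of Baes and B\"urgisser, in which the estimate of the Lipschitz constant may rise or fall at every iteration. We split the minimal value of the model into three terms, and we do the same with the weighted objective value. Four of these six terms have an immediate bound, and one subtraction yields the inequality with its exact correction term. The argument involves no computation with the objective's gradient and needs no assumption beyond the original ones.
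\end{abstract}

\section{Introduction}

Nesterov's optimal first-order methods \cite{Nes83,Nes05} minimize a convex function with an $L$-Lipschitz gradient up to an error of $\mathcal O(L/T^2)$ in $T$ iterations. The global constant $L$ is often much larger than the curvature that the iterates actually meet. Backtracking exploits this fact at the price of repeated trial steps \cite{Nes13}. Baes and B\"urgisser \cite{BB12} avoid these repetitions: they measure a constant $L_t$ on the step just completed and use it for the next one. Later schemes without line search include \cite{LL23,RKW24}.

The complexity estimates of \cite{BB12}, for smooth problems and for smoothing techniques alike, are drawn from its Theorem 2.1. This theorem extends Nesterov's inequality between the objective and its model by a term that accounts for the variations of $L_t$. The only proof of it that we know is the original one, an induction patterned on Section 5.3 of \cite{Nes05}.

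Shorter analyses exist for neighboring methods. Tseng \cite{Tse08,Tse10} treats variants that solve one subproblem per iteration, and Ito and Fukuda \cite{IF14} unify them, allowing for non-decreasing scaling parameters. Other approaches rest on approximate duality gaps \cite{DO19}, on Fenchel duality \cite{GP18}, or on regret bounds \cite{JRGS20}. To our knowledge, none of these works states the theorem of \cite{BB12}, where a dual averaging step and a prox step alternate, the sequence $(L_t)$ is not monotone, and a step taken with one constant is certified with another.

We show in this note that the theorem can be read off two one-line identities. The first one involves only the two subproblems, the second one only the objective and the averaging of the iterates. We borrow from Tseng the idea of handling the linearization of the objective as an affine function, without expanding it, and from Diakonikolas and Orecchia \cite{DO19} the separate tracking of an upper and a lower estimate. The comparison between the two subproblems goes back to Nesterov. The elementary inequalities that we use also occur in \cite{BB12}; our contribution is a splitting that removes the computations linking them.

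Section 2 recalls the method, proves the theorem, and compares the argument with the earlier one. To keep the note self-contained, the appendix verifies a textbook property of Bregman distances.

\section{The accelerated method and its analysis}

\subsection{General algorithm}

Let $Q\subseteq\R^n$ be nonempty, closed, and convex, and let $\|\cdot\|$ be any norm on $\R^n$, with dual norm $\|\cdot\|_*$. The problem is to compute $f^*=\min_{x\in Q}f(x)$, where $f$ is convex, differentiable, and satisfies $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $Q$ for some $L>0$. Integrating the gradient along a segment gives
\begin{equation}\label{eq:descent}
f(y)-f(x)-\la\nabla f(x),y-x\ra\le\frac L2\|y-x\|^2\qquad\forall\ x,y\in Q.
\end{equation}

As in \cite{BB12}, we fix a \textit{distance-generating function}, that is, a function $d:Q\to\R_{\ge0}$ with three properties:
\begin{enumerate}
\item it is continuous;
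\item for all $x,z\in Q$ and $\theta\in[0,1]$, it satisfies
\[d(\theta x+(1-\theta)z)\le\theta d(x)+(1-\theta)d(z)-\tfrac12\theta(1-\theta)\|x-z\|^2;\]
\item it has a continuous selection of subgradients $d'$ on $Q^o:=\{z\in Q:\partial d(z)\neq\emptyset\}$.
\end{enumerate}
It is normalized by $\min_Qd=0$. The \textit{Bregman distance} from $z\in Q^o$ to $x\in Q$ is
\[V_z(x):=d(x)-d(z)-\la d'(z),x-z\ra.\]
All the subproblems below have a continuous and strongly convex objective, and hence a unique solution. The next lemma records the usual first-order optimality condition and the usual form of strong convexity. Both facts are taken as known in \cite{BB12}; we prove them in Appendix \ref{sec:app}.

\begin{lem}\label{lem:bregman}
Let $F=a+\lambda d$, where $a$ is affine and $\lambda>0$, and let $z$ minimize $F$ on $Q$. Then $z\in Q^o$ and
\[F(x)-F(z)\ \ge\ \lambda V_z(x)\ \ge\ \frac\lambda2\|x-z\|^2\qquad\forall\ x\in Q.\]
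\end{lem}

Given points $x_k$, weights $\gamma_k$, and constants $L_k$, we define the linearizations, the models, and their minimal values by
\[\ell_t(x):=f(x_t)+\la\nabla f(x_t),x-x_t\ra,\qquad
F_t:=\sum_{k=0}^t\gamma_k\ell_k+L_td,\qquad \psi_t:=\min_QF_t.\]

\begin{algorithm}[ht]
\caption{The accelerated method of Baes and B\"urgisser}
\label{alg}
\begin{algorithmic}[1]
\STATE Fix an integer $T\ge0$ and weights $\gamma_t\ge0$ with $\gamma_0\in(0,1]$ and $\gamma_t^2\le\Gamma_t:=\sum_{k=0}^t\gamma_k$.
\STATE Set $L_0=L$, $x_0=\arg\min_Qd$, and $u_0=z_0=\arg\min_QF_0$.
\FOR{$0\le k\le T-1$}
\STATE Set $\tau_k=\gamma_{k+1}/\Gamma_{k+1}$ and $x_{k+1}=\tau_kz_k+(1-\tau_k)u_k$.
\STATE Set $\hat x_{k+1}=\arg\min_Q\{\gamma_{k+1}\ell_{k+1}+L_kV_{z_k}\}$.
\STATE Set $u_{k+1}=\tau_k\hat x_{k+1}+(1-\tau_k)u_k$.
\STATE Pick any $L_{k+1}\in(0,L]$ for which
\begin{equation}\label{eq:test}
(f-\ell_{k+1})(u_{k+1})\le\frac{L_{k+1}}2\|u_{k+1}-x_{k+1}\|^2.
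\end{equation}
\STATE Set $z_{k+1}=\arg\min_QF_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is Algorithm 1 of \cite{BB12}. We have moved its first iteration into the loop and omitted the points of index $T+1$, which do not enter the theorem. There, $\hat x_{k+1}$ is written as a prox-mapping, namely as the minimizer of $\la\gamma_{k+1}\nabla f(x_{k+1})/L_k,x-z_k\ra+V_{z_k}(x)$. Multiplying this function by $L_k$ and adding a constant gives the one in Step 5.

\subsection{The main inequality}

\begin{thm}[Theorem 2.1 in \cite{BB12}]\label{thm:main}
For every $0\le t\le T$,
\begin{equation}\tag{$\mathcal I_t$}
\Gamma_tf(u_t)+\sum_{k=0}^{t-1}(L_{k+1}-L_k)\Big(d(z_{k+1})-\frac12\|z_k-\hat x_{k+1}\|^2\Big)\le\psi_t.
\end{equation}
\end{thm}

\noindent\textbf{Proof:} Fix $0\le k<t$ and write $\ell:=\ell_{k+1}$, $V:=V_{z_k}$, and $r_k:=\frac12\|z_k-\hat x_{k+1}\|^2$. Since $\psi_{k+1}=F_{k+1}(z_{k+1})$, and since the affine function $\ell$ preserves the average in Step 6, we have:
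\begin{align}
\psi_{k+1}&=\underbrace{(F_k-L_kV)(z_{k+1})}_{\ge\ \psi_k}
+\underbrace{(\gamma_{k+1}\ell+L_kV)(z_{k+1})}_{\ge\ \gamma_{k+1}\ell(\hat x_{k+1})+L_kr_k}
+(L_{k+1}-L_k)d(z_{k+1}),\label{eq:model}\\[2mm]
\Gamma_{k+1}f(u_{k+1})&=\underbrace{\Gamma_k\ell(u_k)}_{\le\ \Gamma_kf(u_k)}
+\ \gamma_{k+1}\ell(\hat x_{k+1})
+\underbrace{\Gamma_{k+1}(f-\ell)(u_{k+1})}_{\le\ L_{k+1}r_k}.\label{eq:objective}
\end{align}
The first bound is Lemma \ref{lem:bregman} for $F_k$. The second holds because $\hat x_{k+1}$ minimizes $\gamma_{k+1}\ell+L_kV$ and $V(\hat x_{k+1})\ge r_k$. The third is the convexity of $f$. The fourth follows from (\ref{eq:test}), as $u_{k+1}-x_{k+1}=\tau_k(\hat x_{k+1}-z_k)$ and $\Gamma_{k+1}\tau_k^2\le1$.

Subtracting (\ref{eq:objective}) from (\ref{eq:model}), we see that $G_k:=\psi_k-\Gamma_kf(u_k)$ satisfies
\[G_{k+1}-G_k\ge(L_{k+1}-L_k)\big(d(z_{k+1})-r_k\big).\]
The sum over $k$ gives $(\mathcal I_t)$, because Lemma \ref{lem:bregman} for $F=d$ and Inequality (\ref{eq:descent}) yield
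\[G_0=Ld(u_0)-\gamma_0(f-\ell_0)(u_0)\ge(1-\gamma_0)\frac L2\|u_0-x_0\|^2\ge0.\]
\qed

\medskip
The convergence estimate now follows in the same way as in \cite{BB12}.

\begin{thm}[Theorem 2.2 in \cite{BB12}]
If $x^*$ minimizes $f$ on $Q$, then
\[f(u_T)-f^*\le\frac1{\Gamma_T}\left[L_Td(x^*)+\sum_{k=0}^{T-1}(L_k-L_{k+1})\Big(d(z_{k+1})-\frac12\|z_k-\hat x_{k+1}\|^2\Big)\right].\]
\end{thm}

\noindent\textbf{Proof:} As $\ell_k\le f$ for every $k$, we have $\psi_T\le F_T(x^*)\le\Gamma_Tf^*+L_Td(x^*)$. Insert this bound in $(\mathcal I_T)$.\qed

\medskip
For $\gamma_t=(t+1)/2$, we get $\Gamma_T=(T+1)(T+2)/4$, and the constant choice $L_t=L$ returns Nesterov's bound $4Ld(x^*)/((T+1)(T+2))$.

\subsection{Comparison with the earlier proof}

The inductive step in Appendix A of \cite{BB12} takes nine displayed computations, with about twenty-five relations in all. It inserts $(\mathcal I_k)$ at the outset and then transforms one expression, which mixes the model and the objective, until $(\mathcal I_{k+1})$ appears. Our four bounds are independent of each other, and none of them uses $(\mathcal I_k)$. Three parts of that computation disappear.

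\textbf{The coupling identity.} The original proof establishes
\[\Gamma_k(u_k-x_{k+1})+\gamma_{k+1}(x-x_{k+1})=\gamma_{k+1}(x-z_k)\]
in order to recenter the gradient terms at $z_k$. Later, it rescales these terms and moves them back to $x_{k+1}$. We need neither operation, since the term $\gamma_{k+1}\ell(\hat x_{k+1})$ occurs in both lines and cancels as a whole.

\textbf{The auxiliary minimizations.} The original proof bounds the hybrid model $F_k+\gamma_{k+1}\ell$ on all of $Q$, and then passes from $\psi_{k+1}$ through two further minimization problems. We only evaluate at $z_{k+1}$. Moving $L_kV$ from one summand to the other in (\ref{eq:model}) leaves two functions whose minimizers, $z_k$ and $\hat x_{k+1}$, the algorithm has already computed.

\textbf{The exchange of constants.} The original proof switches from $L_{k+1}$ to $L_k$ and back, and carries a compensating term for each switch through the remaining estimates. In our proof, the prox step gains $L_kr_k$, the linearization error costs at most $L_{k+1}r_k$, and the change of regularizer adds $(L_{k+1}-L_k)d(z_{k+1})$. The correction term in $(\mathcal I_t)$ is the balance of these three amounts, whatever the sign of $L_{k+1}-L_k$.

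\medskip
No further apparatus replaces these parts: we use no axioms for auxiliary functions as in \cite{IF14}, no conjugates as in \cite{GP18}, and no regret bound as in \cite{JRGS20}.

The splitting also shows that the rule for $x_{k+1}$, the condition $\gamma_{k+1}^2\le\Gamma_{k+1}$, and the test (\ref{eq:test}) serve only in the fourth bound. Without them, we obtain the following counterpart, for the present scheme, of the norm-free estimate in Theorem 2 of \cite{GP18}.

\begin{cor}
Let the points $x_k\in Q$, the weights $\gamma_k\ge0$, and the constants $L_k>0$ be arbitrary for $1\le k\le T$, and define all other quantities as in Algorithm \ref{alg}. Then, for every $0\le t\le T$,
\[\Gamma_tf(u_t)+\sum_{k=0}^{t-1}\Big[(L_{k+1}-L_k)d(z_{k+1})+L_kV_{z_k}(\hat x_{k+1})-\Gamma_{k+1}(f-\ell_{k+1})(u_{k+1})\Big]\le\psi_t.\]
\end{cor}

\noindent\textbf{Proof:} Keep $V(\hat x_{k+1})$ in place of $r_k$ in (\ref{eq:model}), leave the last term of (\ref{eq:objective}) as it stands, and subtract and sum as before.\qed

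\appendix

\section{Proof of Lemma \ref{lem:bregman}}
\label{sec:app}

Let $s$ be the gradient of $a$. The minimality of $z$ means that $-s/\lambda\in\partial d(z)$, so that $z\in Q^o$. For $x\in Q$ and $\theta\in(0,1]$, put $y_\theta:=z+\theta(x-z)$. The subgradient inequality and strong convexity give
\[\theta\la d'(z),x-z\ra\le d(y_\theta)-d(z)\le\theta\big(d(x)-d(z)\big)-\tfrac12\theta(1-\theta)\|x-z\|^2.\]
Dividing by $\theta$ and letting $\theta\to0$, we obtain $V_z(x)\ge\frac12\|x-z\|^2$.

Next, we show that $F(x)-F(z)-\lambda V_z(x)=\la s+\lambda d'(z),x-z\ra$ is nonnegative. The relative interior $\ri Q$ is dense in $Q$ \cite[Theorem 6.3]{Roc70}, so we may assume that $x\in\ri Q$. Then $y_\theta\in\ri Q$ \cite[Theorem 6.1]{Roc70}. As a convex function has subgradients on the relative interior of its domain \cite[Theorem 23.4]{Roc70}, we have $y_\theta\in Q^o$ and
\[0\le F(y_\theta)-F(z)\le\theta\la s+\lambda d'(y_\theta),x-z\ra.\]
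We divide by $\theta$, let $\theta\to0$, and use the continuity of $d'$.\qed

\end{document}
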